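\documentclass{amsart}
\usepackage{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\tto}{\Rightarrow}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\E}{\mathbf{E}}
\let\P\relax
\DeclareMathOperator{\P}{\mathbf{P}}
\DeclareMathOperator{\I}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[The semicircle without the Lindeberg condition]{Convergence to the
Semicircle Distribution without the Lindeberg Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random Hermitian matrices with zero diagonal and independent centered
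entries above it. Under the Lindeberg condition and uniform integrability of
the row variances, Chin proved that the semicircle law holds exactly when the
row variances tend to one in mean. For entries that are scaled copies of one
standardized real variable $\xi$, we show that the necessity half survives the
removal of the Lindeberg condition if and only if $\xi$ is unbounded or
$\E\xi^4\ge2$. For every $d\ge2$ we construct matrices with at most $d$ nonzero
entries per row, each of size at most $(d-1)^{-1/2}$, whose limiting spectral
distribution is exactly the semicircle. Their row variances fluctuate, and we
prove an asymptotically sharp lower bound showing that this is forced for real
matrices with boundedly many entries per row, all of small variance. When all
row variances equal one, we give a lower bound on the eighth Chebyshev moment
with the best leading constant. For real entries of equal variance on any
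regular graph of degree at least five, we show that the semicircle law is
equivalent to the Lindeberg condition.
\end{abstract}
\maketitle

\section{Introduction}

Let $W_n=(w_{ij})_{i,j=1}^n$ be a random Hermitian matrix whose entries above
the diagonal are independent. As in \cite{Chi23}, the sequence $(W_n)$ is called
a \emph{Hermitian Wigner ensemble}, or a \emph{symmetric} one if the entries are
real. We allow $n$ to run through an infinite subset of $\N$, and we assume
throughout that
\[ w_{ii}=0,\qquad \E w_{ij}=0,\qquad s_{ij}:=\E|w_{ij}|^2<\infty. \]
The \emph{row variances} are the numbers $R_i:=\sum_j s_{ij}$. For an array
$f=(f_{ij})$ and a vector $F=(F_i)$ we put
\[ \av{f}:=\frac1n\sum_{i,j=1}^n f_{ij},\qquad
\av{F}:=\frac1n\sum_{i=1}^n F_i. \]
Inside the brackets, lower case letters are arrays, capitals are vectors, and all
operations are entrywise.

Write $\mu_{W_n}$ for the empirical distribution of the eigenvalues, and
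$m_k:=n^{-1}\E\tr W_n^k$ for the moments of its mean. Let
$\musc(dx):=\frac1{2\pi}\sqrt{(4-x^2)_+}\,dx$. We are concerned with the
relations among the \emph{semicircle law}
\begin{equation}\tag{S}\label{S}
\E\mu_{W_n}\tto\musc,
\end{equation}
the \emph{row variance condition}
\begin{equation}\tag{V}\label{V}
\av{|R-1|}\to0,
\end{equation}
and the \emph{Lindeberg condition}
\begin{equation}\tag{L}\label{L}
\av{\E[|w|^2;|w|>\eps]}\to0\qquad\text{for all $\eps>0$.}
\end{equation}
By \cite[Lemma 1.3]{Chi23}, \eqref{S} is equivalent to almost sure convergence.
Since $o(n)$ rows cannot affect \eqref{S}, one also needs the condition
\begin{equation}\tag{M}\label{M}
\frac1n\sum_{i\in J_n}R_i\to0\qquad\text{whenever $|J_n|/n\to0$,}
\end{equation}
which holds if the row variances are bounded. Extending a sufficient condition
of G\"otze, Naumov, and Tikhomirov \cite{GNT15}, Chin obtained the following.

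\begin{theorem}[characterization, {\cite[Theorem 1.6]{Chi23}}]\label{thm:chin}
For a Hermitian Wigner ensemble satisfying \eqref{M} and \eqref{L}, the
conditions \eqref{S} and \eqref{V} are equivalent.
\end{theorem}

The necessity of \eqref{V} comes from the identities
\begin{equation}\label{eq:four}
m_2=\av{R},\qquad m_4=2\av{R^2}+\av{\E|w|^4-2s^2},
\end{equation}
derived in \cite[Section 3]{Chi23}. After a truncation, \eqref{L} makes the last
term vanish. Without \eqref{L} that term may be negative, and it could then hide
a fluctuation of the row variances from the fourth moment. We will see that the
fluctuation can be hidden from all moments at once.

Let $\xi$ be a real random variable with mean $0$ and variance $1$. A
\emph{$\xi$-ensemble} is a symmetric Wigner ensemble in which each $w_{ij}$ is
distributed as $\sqrt{s_{ij}}\,\xi$. Our first theorem determines when the
necessity half of Theorem~\ref{thm:chin} requires \eqref{L}.

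\begin{theorem}[which entries need the Lindeberg condition]\label{thm:class}
\leavevmode
\begin{enumerate}
\item If $\xi$ is unbounded or $\E\xi^4\ge2$, then every $\xi$-ensemble
satisfying \eqref{M} and \eqref{S} satisfies \eqref{V}. If $\xi$ is unbounded or
$\E\xi^4>2$, then it also satisfies \eqref{L}.
\item If $\xi$ is bounded and $\E\xi^4<2$, then for every $\eps>0$ there is a
$\xi$-ensemble with $|w_{ij}|\le\eps$ and $R_i\le2$ that satisfies \eqref{S}
but not \eqref{V}.
\end{enumerate}
\end{theorem}

In particular, Theorem~\ref{thm:chin} becomes false if \eqref{L} is assumed only
for $\eps\ge\eps_0$, however small $\eps_0>0$ is.

For random signs, the examples can be made sparse. Say that an ensemble has
\emph{degree at most $d$} if for all $n$ and $i$ there are at most $d$ indices
$j$ with $s_{ij}>0$. Random $d$-regular graphs follow the Kesten--McKay law
\cite{McK81}, and reach the semicircle only when $d\to\infty$
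\cite{DP12,TVW13}. With suitable weights, any fixed $d\ge2$ is enough.

\begin{theorem}[sparse semicircle law]\label{thm:sparse}
For every integer $d\ge2$ there is a symmetric Wigner ensemble of degree at most
$d$, with $w_{ij}=\pm\sqrt{s_{ij}}$ and $s_{ij}\le1/(d-1)$, that satisfies
\eqref{S} and
\[ \av{R}\to1,\qquad \av{(R-1)^2}\to\frac1{2d-1}. \]
\end{theorem}

The case $d=2$, in which the entries are as large as $1$, is essentially
Trotter's tridiagonal model \cite{Tro84}. The point of Theorem~\ref{thm:sparse}
is that the entries can be arbitrarily small. It rests on the fact that $\musc$
is a scale mixture of each Kesten--McKay law.

One might try to improve the example by making the row variances equal. This is
impossible when the variances are small. In that regime the criterion of
Theorem~\ref{thm:chin} is reversed: the semicircle law forces \eqref{V} to
\emph{fail}.

\begin{theorem}[forced fluctuation]\label{thm:forced}
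Consider a symmetric Wigner ensemble of degree at most $d$ with
$s_{ij}\le\delta$, where $d$ and $\delta$ do not depend on $n$. If \eqref{S}
holds and $\av{R}\to1$, then
\[ \frac{1-10^5\delta}{2d}\le\liminf_{n\to\infty}\av{(R-1)^2}
\le\limsup_{n\to\infty}\av{(R-1)^2}\le\frac\delta2. \]
\end{theorem}

With $\delta=1/(d-1)$, Theorem~\ref{thm:sparse} attains both bounds up to a
factor $1+O(1/d)$ as $d\to\infty$.

We next ask how closely the semicircle can be approached when every row variance
is exactly one. Put
\[ Q_i:=\sum_j s_{ij}^2,\qquad P(x):=x^8-8x^6+20x^4-16x^2+2. \]
Thus $P(2\cos\vartheta)=2\cos8\vartheta$ and $\int P\,d\musc=0$.

\begin{theorem}[lower bound at order eight]\label{thm:eight}
Let $W_n$ be Hermitian, with $R_i=1$ for all $i$ and with entries having finite
eighth moments. Then
\[ \int_\R P\,d\E\mu_{W_n}\ge
\frac13\av{Q^2}+\frac12\av{\E|w|^8}-10^6\av{s^4}. \]
The constant $1/3$ cannot be increased, whatever constant replaces $10^6$.
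\end{theorem}

Call $W_n$ \emph{$d$-regular} if $(d\,s_{ij})$ is the adjacency matrix of a
$d$-regular graph. In that case the integral is at least
$\frac13d^{-2}-10^6d^{-3}$, whatever the graph and the entry distributions.

Girko \cite[Theorem 9.4.1]{Gir90} states that \eqref{L} is necessary for the
semicircle law when all variances are $1/n$. Our last theorem gives such a
converse in cases where the variances are not assumed to tend to zero.

\begin{theorem}[necessity of the Lindeberg condition]\label{thm:converse}
Let $(W_n)$ be a Hermitian Wigner ensemble with $R_i=1$ for all $n$ and $i$.
Then \eqref{S} is equivalent to \eqref{L} in each of the following cases:
\begin{enumerate}
\item $\av{s^4}\le10^{-7}\av{Q^2}+o(1)$, as happens if $\max_{i,j}s_{ij}\to0$;
\item $W_n$ is real and $d_n$-regular with $d_n\ge5$;
\item $W_n$ is real and $d_n$-regular with $d_n\ge2$, and for each $n$ the entries
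on the edges are identically distributed.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Semicircular weights on a perfect matching satisfy \eqref{S} and \eqref{V}
but not \eqref{L}. So Theorem~\ref{thm:converse}(3) fails for $d_n=1$, and the
second assertion of Theorem~\ref{thm:class}(1) can fail when $\E\xi^4=2$.
\item The closest predecessor of Theorems~\ref{thm:eight}
and~\ref{thm:converse} is the work of Goldmakher, Khoury, Miller, and Ninsuwan
\cite{GKMN14}. For random $d$-regular graphs with i.i.d.\ weights, they found
that semicircular weights reproduce the first seven semicircular moments but not
the eighth. We take from them the role of the eighth moment. Here the variance
profile and the entry distributions may vary, and short cycles are allowed.
Altschuler, Santos, Tikhomirov, and Youssef \cite[Proposition A.2]{ASTY24} showed
that for fixed $d$ the limit depends on the graph and on the weights.
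\item We do not settle Theorem~\ref{thm:converse}(2) for degrees $2$, $3$, and
$4$. We also do not know whether an ensemble of bounded degree can satisfy
\eqref{S} when all its nonzero entries have the same modulus.
\end{enumerate}
\end{remark}

Sections~\ref{sec:sparse} and~\ref{sec:general} contain the constructions for
Theorems~\ref{thm:sparse} and~\ref{thm:class}(2), and Section~\ref{sec:nec}
proves Theorem~\ref{thm:class}(1). In Section~\ref{sec:forced} we obtain
Theorem~\ref{thm:forced} by showing that the support of $\musc$ leaves almost no
room for the moduli of the entries to be random. Section~\ref{sec:moments}
computes the sixth and eighth moments exactly, and Section~\ref{sec:lower}
deduces Theorems~\ref{thm:eight} and~\ref{thm:converse}. Two routine reductions
are placed in Appendix~\ref{app}.

\section{Construction of sparse ensembles}\label{sec:sparse}

Both constructions are direct sums of rescaled copies of one block. The following
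lemma supplies the scales.

\begin{lemma}[scale mixtures]\label{lem:mix}
Let $Y$ take values in $[-2,2]$ and have density $\sqrt y\,h(y)$ at $x$, where
$y:=1-x^2/4$ and $h(0)>0$. Suppose that
\begin{equation}\label{eq:abel}
\sqrt y\,\bigl(h(0)-h(y)\bigr)=\int_0^y\sqrt{y-t}\,\varphi(t)\,dt
\qquad(0\le y\le1)
\end{equation}
for a positive continuous function $\varphi$ on $[0,1]$. Then there is a
nonconstant random variable $T\in[0,1]$, independent of $Y$, such that
$\sqrt T\,Y$ has distribution $\musc$.
\end{lemma}

\begin{proof}
Let $X$ have distribution $\musc$, whose density is $\sqrt y/\pi$. For $0<t<1$,
the function $x\mapsto\sqrt{(y-t)_+}$ is a positive multiple of the density of
$\sqrt{1-t}\,X$. Dividing \eqref{eq:abel} by $\pi h(0)$ and comparing total
masses, we get
\[ \musc=p\operatorname{law}(Y)+(1-p)\operatorname{law}(\sqrt U\,X), \]
where $p=1/(\pi h(0))\in(0,1)$ and $U\in(0,1)$ is independent of $X$. Substitute
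this identity into itself repeatedly. The remainder after $k$ steps has mass
$(1-p)^k$. So we may take $T:=U_1\cdots U_N$, where the $U_l$ are copies of $U$,
$\P(N=k)=p(1-p)^k$ for $k\ge0$, and all variables are independent. Since
$\P(T=1)=p$, the variable $T$ is nonconstant.
\end{proof}

\begin{lemma}[direct sums]\label{lem:sum}
Let $(B_m)$ be a $\xi$-ensemble all of whose row variances equal $\rho$, with
$\E\mu_{B_m}\tto\operatorname{law}(Y)$. Suppose that $T\in[0,1]$ is independent of
$Y$ and that $\sqrt T\,Y$ has distribution $\musc$. Then there is a
$\xi$-ensemble $(W_n)_{n\in\N}$ satisfying \eqref{S} and
\[ \frac1n\sum_{i=1}^n\delta_{R_i}\tto\operatorname{law}(\rho T). \]
Each $W_n$ is a direct sum of a zero matrix and of independent copies of some
$B_m$ multiplied by constants in $[0,1]$.
\end{lemma}

\begin{proof}
Choose available sizes $m=m(n)\to\infty$ so slowly that
$k:=\lfloor n/m\rfloor\to\infty$. Choose $t_1,\ldots,t_k\in[0,1]$, depending on
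$n$, whose empirical distribution converges to the law of $T$. Take independent
blocks distributed as $\sqrt{t_l}\,B_m$, and fill the remaining $o(n)$ rows and
columns with zeros. Both limits follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Take $d$-regular graphs with girth tending to infinity \cite{ES63}. Form $B_m$
by putting independent uniform signs times $(d-1)^{-1/2}$ on the edges, so that
$\rho=d/(d-1)$. A closed walk shorter than the girth crosses each edge an even
number of times, and its signs cancel. Hence the limit $Y$ has the rescaled
Kesten--McKay density \cite{McK81}
\[ \frac{d(d-1)\sqrt{4-x^2}}{2\pi(d^2-(d-1)x^2)}
=\frac{d(d-1)\sqrt y}{\pi((d-2)^2+4(d-1)y)},\qquad |x|<2. \]

If $d=2$, then $Y$ is a coordinate of a uniform point on the circle of radius
$2$. Taking $T$ uniform on $[0,1]$ turns the circle into the disk, whose marginal
is $\musc$.

If $d\ge3$, then $h(y)=h(0)/(1+\lambda y)$ with $\lambda:=4(d-1)/(d-2)^2$.
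Integrating the $t$-derivative of $((y-t)/(1+\lambda t))^{3/2}$ over $[0,y]$
gives
\[ \frac{y^{3/2}}{1+\lambda y}
=\frac32\int_0^y\frac{\sqrt{y-t}}{(1+\lambda t)^{5/2}}\,dt. \]
So \eqref{eq:abel} holds with
$\varphi(t)=\frac32\lambda h(0)(1+\lambda t)^{-5/2}$, and Lemma~\ref{lem:mix}
provides $T$.

Now apply Lemma~\ref{lem:sum}. By \eqref{eq:four}, $\E Y^2=\rho$ and
$\E Y^4=(2-1/d)\rho^2$. The corresponding moments of $\sqrt T\,Y$ are $1$ and
$2$, so $\E[\rho T]=1$ and $\E[(\rho T)^2]=2d/(2d-1)$. As $R_i\le\rho$, the
stated limits follow.
\end{proof}

\section{Construction for bounded entries}\label{sec:general}

We prove Theorem~\ref{thm:class}(2). The block is now a full Wigner matrix with
one larger entry in each row. We treat its limit as an analytic perturbation of
the semicircle, an idea from the superconvergence theorem of Bercovici and
Voiculescu \cite{BV95}.

Fix a small $\alpha>0$. For even $m\ge4$, let $B_m$ have entries
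$\sqrt{s_{ij}}\,\xi_{ij}$, where the $\xi_{ij}$, $i<j$, are independent copies of
$\xi$. Take $s_{ij}=\alpha^2$ on a perfect matching and
$s_{ij}=(1-\alpha^2)/(m-2)$ on all other pairs. Every row variance is $1$.

Up to an error $D$ with $m^{-1}\E\tr D^2\to0$, the matrix $B_m$ is the sum of its
matching part and an independent standard Wigner matrix multiplied by
$\sqrt{1-\alpha^2}$. Let $\nu$ be the law of $\xi$ times an independent uniform
sign. The matching part has bounded norm, and its spectral distribution tends to
the dilation of $\nu$ by $\alpha$. Wigner matrices are asymptotically free from
such matrices \cite[Theorem 5.4.5]{AGZ10}. Thus $\E\mu_{B_m}\tto\mu_\alpha$,
the free additive convolution of this dilation with the semicircle distribution
of variance $1-\alpha^2$.

\begin{lemma}[shape of the block]\label{lem:shape}
Let $\xi$ be bounded with $\E\xi^4<2$. For all small $\alpha$ there is
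$\ell=2+O(\alpha^4)$ such that the dilation of $\mu_\alpha$ by $2/\ell$ satisfies
the hypotheses of Lemma~\ref{lem:mix}.
\end{lemma}

\begin{proof}
All asymptotics in this proof are for $\alpha\to0$. The measure $\mu_\alpha$ is
supported in $|x|\le2+\alpha\|\xi\|_\infty<3$. On the upper half-plane,
$G(z):=\int(z-x)^{-1}\mu_\alpha(dx)$ satisfies Pastur's equation \cite{Pas72}
\[ G(z)=\int\frac{\nu(du)}{z-(1-\alpha^2)G(z)-\alpha u}. \]
Taking imaginary parts shows that the integrand has squared $L^2(\nu)$ norm at
most $1/(1-\alpha^2)$. Hence $|G|<2$.

The $R$-transform $\mathcal R$ of $\nu$ is odd and analytic near $0$, with real
coefficients, and $\mathcal R(g)=g+(\E\xi^4-2)g^3+O(g^5)$. Put
$\tau:=(2-\E\xi^4)\alpha^4>0$ and
\[ \Phi(z,g):=1-zg+(1-\alpha^2)g^2+\alpha g\,\mathcal R(\alpha g)
=1-zg+g^2-\tau g^4+o(\tau), \]
where the error is uniform for $|g|\le5$. Additivity of $R$-transforms gives
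$\Phi(z,G(z))=0$ for large $z$, and analytic continuation extends this to the
upper half-plane.

For $|z|\le3$ and $|g|=4$ we have $|g^2|-|1-zg|\ge3$. By Rouch\'e's theorem,
$\Phi(z,\cdot)$ has exactly two zeros $g_1,g_2$ in $|g|<4$. Their power sums
\[ g_1^k+g_2^k=\frac1{2\pi\mathrm i}\oint_{|g|=4}
g^k\,\frac{\partial_g\Phi}{\Phi}\,dg \]
are analytic in $z$. Integration by parts shows that they differ from the power
sums of the zeros of $1-zg+g^2$ by
\[ \frac{k\tau}{2\pi\mathrm i}\oint_{|g|=4}\frac{g^{k+3}}{1-zg+g^2}\,dg
+o(\tau). \]
Expanding the integrand at infinity, we obtain, uniformly for $|z|\le3$,
\begin{align*}
g_1+g_2&=z+\tau(z^3-2z)+o(\tau),\\
g_1^2+g_2^2&=z^2-2+2\tau(z^4-3z^2+1)+o(\tau).
\end{align*}
Therefore
\[ \Delta(z):=(g_1-g_2)^2=z^2-4+\tau(2z^4-8z^2+4)+o(\tau). \]
The function $\Delta$ is real on the real axis, and it is even because
$\Phi(-z,-g)=\Phi(z,g)$. It has exactly two zeros $\pm\ell$ in $|z|<3$. They are
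real, and $\ell^2=4-4\tau+o(\tau)$. Moreover,
\begin{equation}\label{eq:disc}
\frac{\Delta(z)}{z^2-\ell^2}=1+2\tau z^2+o(\tau)
\end{equation}
on $|z|=3$, and hence on $|z|\le3$ by the maximum principle.

For real $x\in(-3,3)$, the zeros $g_1,g_2$ are either real or conjugate to each
other. Every limit point of $G(x+\mathrm i\eta)$ as $\eta\downarrow0$ is one of
them and has nonpositive imaginary part. Since $G$ is bounded, Stieltjes
inversion shows that $\mu_\alpha$ has density
$\frac1{2\pi}\sqrt{(-\Delta(x))_+}$.

After dilation by $2/\ell$, the variable $y$ of Lemma~\ref{lem:mix} is given by
$z^2=\ell^2(1-y)$, and $|y|\le6/5$ implies $|z|<3$. By \eqref{eq:disc}, the
dilated density is $\sqrt y\,h(y)$, where $h$ is analytic and
$h(y)=h(0)(1-4\tau y+o(\tau))$ uniformly on $|y|\le6/5$. Cauchy's estimates give
\[ h(0)-h(y)=4\tau h(0)\sum_{j\ge0}k_jy^{j+1},\qquad
k_0\to1,\qquad \sup_{j\ge1}(6/5)^j|k_j|\to0. \]
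By the beta integral, \eqref{eq:abel} holds with
\[ \varphi(t):=4\tau h(0)\sum_{j\ge0}\frac{k_jt^j}{\mathrm B(3/2,j+1)}. \]
Since $1/\mathrm B(3/2,j+1)=O((j+1)^{3/2})$, the sum tends to $3/2$ uniformly on
$[0,1]$. So $\varphi$ is positive for small $\alpha$.
\end{proof}

Fix $\alpha$ so small that Lemma~\ref{lem:shape} applies, $\rho:=4/\ell^2\le2$,
and $2\alpha\|\xi\|_\infty/\ell\le\eps$. For large $m$ the entries of
$(2/\ell)B_m$ are bounded by $\eps$. Lemmas~\ref{lem:mix} and~\ref{lem:sum},
applied to these blocks, produce a $\xi$-ensemble satisfying \eqref{S}. It has
$\av{|R-1|}\to\E|\rho T-1|>0$, because $T$ is nonconstant. This proves
Theorem~\ref{thm:class}(2).

\section{Proof of necessity for the remaining distributions}\label{sec:nec}

We prove Theorem~\ref{thm:class}(1). Consider a $\xi$-ensemble satisfying
\eqref{M} and \eqref{S}.

The sequence $\av R$ is bounded. Otherwise, along a subsequence, the
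$\lceil n/\av R\rceil$ rows of largest variance would violate \eqref{M}. Markov's
inequality and \eqref{M} then give $\av{R\I\{R>K_n\}}\to0$ whenever
$K_n\to\infty$, so
\begin{equation}\label{eq:ui}
\lim_{K\to\infty}\limsup_{n\to\infty}\av{R\I\{R>K\}}=0.
\end{equation}
Also,
\[ \av{\E[w^2;|w|>\eps]}\le\av{s\I\{s>\eta\}}
+\av R\,\E[\xi^2;|\xi|>\eps/\sqrt\eta], \]
so \eqref{L} holds as soon as
\begin{equation}\label{eq:feller}
\av{s\I\{s>\eta\}}\to0\qquad\text{for all $\eta>0$.}
\end{equation}

Suppose first that $\xi$ is unbounded, and let $f(x):=(|x|-2)_+$. Since $m_2$ is
bounded, \eqref{S} gives $n^{-1}\E\tr f(W_n)\to0$. Choose a maximal matching
$\mathcal M$ among the pairs $\{i,j\}$ with $s_{ij}>\eta$. The vectors
$(e_i+e_j)/\sqrt2$ for $\{i,j\}\in\mathcal M$ are orthonormal, and the quadratic
form of $W_n$ takes the values $w_{ij}$ on them. As $f$ is convex and
nonnegative, Jensen's inequality gives
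\[ \E\tr f(W_n)\ge\sum_{\{i,j\}\in\mathcal M}\E f(w_{ij})
\ge|\mathcal M|\,\E f(\sqrt\eta\,\xi). \]
The last expectation is positive, so $|\mathcal M|=o(n)$. By maximality, every
pair with $s_{ij}>\eta$ contains a vertex of $\mathcal M$. Thus \eqref{M} implies
\eqref{eq:feller}. We obtain \eqref{L}, and then \eqref{V} from
Theorem~\ref{thm:chin}.

Now suppose that $\xi$ is bounded and $\kappa:=\E\xi^4\ge2$. As in
\cite[Section 4]{Chi23}, we discard the large rows and use interlacing. Fix $K$,
set to zero the rows and columns with $R_i>K$, and mark the resulting quantities
with primes. By \eqref{eq:ui},
\[ \gamma_K:=\limsup_{n\to\infty}\av{R-R'}\to0\qquad\text{as $K\to\infty$.} \]
Cauchy interlacing gives $\mu_{W_n'}(|x|>t)\le\mu_{W_n}(|x|>t)$ for $t>0$, and
$m_6'$ is bounded by Lemma~\ref{lem:bdd}. Hence \eqref{S} implies
$\limsup m_4'\le2$. It also implies $\liminf\av R\ge1$, and so
$\liminf\av{R'}\ge1-\gamma_K$. By \eqref{eq:four},
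\[ 2\av{(R'-1)^2}+(\kappa-2)\av{(s')^2}=m_4'-4\av{R'}+2\le4\gamma_K+o(1). \]
It follows that $\limsup\av{|R-1|}\le\gamma_K+\sqrt{2\gamma_K}$. If $\kappa>2$,
it also follows that
\[ \limsup_{n\to\infty}\av{s\I\{s>\eta\}}
\le\gamma_K+\frac{4\gamma_K}{\eta(\kappa-2)}. \]
Letting $K\to\infty$ completes the proof.

\section{Proof of forced fluctuation}\label{sec:forced}

We use the following facts about local limits \cite[Section 2]{AL07}. Take finite
graphs of bounded degree whose edges carry marks from a compact metric space, and
root each at a uniform vertex. Along a subsequence they converge locally to a
random connected rooted network $(H,o)$. The limit is \emph{unimodular}: it
satisfies the mass transport principle
\[ \E\sum_j f(H,o,j)=\E\sum_j f(H,j,o) \]
for nonnegative measurable isomorphism-invariant $f$. In particular, a property
that almost surely holds at the root almost surely holds at every vertex. On such
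a network we write $\av f_*:=\E\sum_{j\sim o}f_{oj}$.

The next lemma is a weighted bound in the spirit of Hoory's lower bound
\cite{Hoo05} for the spectral radius of a universal cover.

\begin{lemma}[networks of norm at most two]\label{lem:norm}
Let $(H,o)$ be unimodular and of bounded degree, with edge marks
$0\le p_{ij}\le1/64$. If the operator $(\sqrt{p_{ij}})$ on $\ell^2(H)$ has norm at
most $2$ almost surely, then
\[ \av p_*\le1+8\av{p^2}_*. \]
\end{lemma}

\begin{proof}
Lift the operator to the universal covering tree of $H$. The closed walks at a
vertex of the cover project injectively to closed walks in $H$, and the weights
are nonnegative. So the lifted operator has norm at most $2$, as do its
restrictions to subtrees.

Fix $z>2$. Given an edge $ij$, delete a lift of it and restrict the operator to
the component containing the lift of $j$. Let $g_{ij}>0$ be the diagonal entry at
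that vertex of the resolvent $(z-\cdot)^{-1}$. Put
\[ x_{ij}:=p_{ij}g_{ij},\qquad X_i:=\sum_{j\sim i}x_{ij},\qquad F_i:=z-X_i. \]
By the Schur complement formula, $1/F_i$ is a diagonal entry of the resolvent of
the whole cover, so $F_i>0$. The same formula gives $1/g_{ij}=F_j+x_{ji}$.
Consequently
\[ x_{ij}F_j=x_{ji}F_i=p_{ij}-x_{ij}x_{ji}, \]
and the inequality of arithmetic and geometric means yields
\begin{equation}\label{eq:amgm}
x_{ij}F_i+x_{ji}F_j\ge2p_{ij}-2x_{ij}x_{ji}.
\end{equation}

Let $F_i^+:=F_i+\frac18\I\{F_i<1/2\}$. We claim that
\begin{equation}\label{eq:edge}
x_{ij}F_i^++x_{ji}F_j^+\ge2p_{ij}-16p_{ij}^2.
\end{equation}
Since $x_{ij}x_{ji}\le p_{ij}\le1/64$, we have
$2x_{ij}x_{ji}\le\frac14\sqrt{x_{ij}x_{ji}}\le\frac18(x_{ij}+x_{ji})$. With
\eqref{eq:amgm}, this proves the claim when $F_i$ and $F_j$ are both less than
$1/2$. Otherwise we may assume $F_j\ge1/2$, so that $x_{ij}\le2p_{ij}$. If
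$x_{ji}\ge4p_{ij}$, then $x_{ji}F_j\ge2p_{ij}$. If not, then
$x_{ij}x_{ji}\le8p_{ij}^2$, and \eqref{eq:amgm} applies again.

Sum \eqref{eq:edge} over $j$ with $i=o$. Mass transport gives
\[ \av p_*-8\av{p^2}_*\le\E[(z-F_o)F_o^+]. \]
The variable on the right is at most $z^2/4$ if $F_o\ge1/2$, and at most
$\frac58(z-\frac12)\le z^2/4$ otherwise. Now let $z\downarrow2$.
\end{proof}

\begin{lemma}[randomness of the modulus]\label{lem:modulus}
If $w$ has mean $0$ and variance $s$, and takes values in a real interval of
length $2h$, then $s\le h^2$ and $\Var(w^2)\le8s(h^2-s)$.
\end{lemma}

\begin{proof}
Write the interval as $[-\alpha,\beta]$ with $\alpha,\beta\ge0$. The variable
\[ Z:=(\beta-w)(w+\alpha)=\alpha\beta+(\beta-\alpha)w-w^2 \]
lies in $[0,h^2]$ and has mean $\alpha\beta-s$. So $s\le\alpha\beta\le h^2$. If
$h^2\ge2s$, then $\E w^4\le4h^2s\le8s(h^2-s)$. If $h^2<2s$, then
\[ \Var(w^2)\le2(\beta-\alpha)^2s+2\E Z^2
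\le8s(h^2-\alpha\beta)+2h^2(\alpha\beta-s)\le8s(h^2-s).\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forced}]
By Lemma~\ref{lem:trunc}, which does not change the variances, we may assume that
$|w_{ij}|\le C$ and that all $m_k$ converge to the moments of $\musc$. Put
$v_{ij}:=\Var(w_{ij}^2)$. Then \eqref{eq:four} gives
\begin{equation}\label{eq:balance}
2\av{(R-1)^2}=\av{s^2}-\av v+o(1).
\end{equation}
The upper bound follows from $\av{s^2}\le\delta\av R$.

For the lower bound, we may assume $\delta<10^{-5}$. Mark each edge of the graph
$\{ij:s_{ij}>0\}$ with the law of $w_{ij}$. Pass to a subsequence along which the
lower limit is attained and these networks converge to some $(H,o)$. We have
$\av s_*=1$, and so $\av{s^2}_*\ge1/d$ by the Cauchy--Schwarz inequality. By
\eqref{eq:balance}, it suffices to prove
\begin{equation}\label{eq:goal}
\av v_*\le10^5\delta\av{s^2}_*.
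\end{equation}

Given $(H,o)$, sample independent weights from the marks to obtain a bounded
operator $W$ on $\ell^2(H)$. Local convergence gives $\E(W^k)_{oo}=\lim m_k$, so
the mean spectral measure of $W$ at $o$ is $\musc$. Thus, for almost every
network, the spectral measure at $o$ is supported in $[-2,2]$ with conditional
probability one. The same then holds at every vertex, so $\|W\|\le2$ with
conditional probability one.

The set of weight assignments of norm at most $2$ is closed in the product
topology. Having full measure, it contains the product of the supports of the
marks. In particular, it contains the assignment of the largest possible value to
every edge, and that of the smallest possible value to every edge. Take half
their difference. If $2h_{ij}$ is the diameter of the support of the mark on
$ij$, we conclude that the operator $(h_{ij})$ has norm at most $2$. In
particular, $h_{ij}\le2$.

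Let $p:=\min\{h^2,1/64\}$, so that $p\ge s$. Decreasing nonnegative entries does
not increase the norm, so Lemma~\ref{lem:norm} gives
\[ \av{p-s}_*\le8\av{p^2}_*=8\av{s^2}_*+8\av{(p+s)(p-s)}_*
\le8\av{s^2}_*+\tfrac14\av{p-s}_*. \]
Hence $\av{p-s}_*\le11\av{s^2}_*$. Since $h^2\le4$ and $s\le1/128$, we have
$h^2-s\le512(p-s)$. By Lemma~\ref{lem:modulus},
\[ \av v_*\le8\delta\av{h^2-s}_*\le8\cdot512\cdot11\,\delta\av{s^2}_*, \]
which proves \eqref{eq:goal}.
\end{proof}

\section{Computation of the sixth and eighth moments}\label{sec:moments}

In this section $W_n$ is Hermitian, $R_i=1$ for all $i$, and the entries have
finite eighth moments. Define the arrays
\begin{gather*}
a:=\E|w|^4,\qquad b:=\E|w|^6,\qquad c:=\E|w|^8,\qquad v:=a-s^2,\\
t:=\E w^2,\qquad u:=\E[(|w|^2-2s)w^2],\\
\chi:=c-8bs-6a^2+40as^2-32s^4,
\end{gather*}
and let $A_i:=\sum_ja_{ij}$. Triangles and quadrilaterals enter through
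\begin{gather*}
\theta_{ij}:=\I\{i\ne j\}\sum_ks_{jk}s_{ki},\qquad
\psi_{ij}:=\I\{i\ne j\}\sum_kt_{jk}t_{ki},\\
\Gamma:=\frac1n\sum_{i,j,k,l\text{ distinct}}t_{ij}t_{jk}t_{kl}t_{li}.
\end{gather*}

\begin{lemma}[exact identities]\label{lem:exact}
We have
\begin{equation}\label{eq:six}
m_6-6m_4+7=\av{b-6as+7s^3}+\av{t\psi}
\end{equation}
and
\begin{equation}\label{eq:eight}
\int_\R P\,d\E\mu_{W_n}
=\av\chi+\av{6A^2-20AQ+18Q^2}+4\av{v\theta}+8\av{u\psi}+\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
Expand the traces over closed walks in the complete graph. We first consider the
walks whose lifts to the universal cover are closed, and pretend that distinct
edges of the cover carry independent weights. Call the resulting sum
$m_{2k}^\circ$.

Fix a tree with positive edge multiplicities $n_e$ of total $k$, and let
$n_x:=\sum_{e\ni x}n_e$. The number of closed walks on it, with any starting
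vertex, that cross each edge $e$ exactly $2n_e$ times is
\[ 2k\prod_x(n_x-1)!\Big/\prod_en_e!\,(n_e-1)!. \]
This is the BEST theorem \cite[Section 5.6]{Sta99} for the digraph with $n_e$
arcs in each direction along $e$, which has $\prod_en_e$ arborescences at each
root. To get the contribution of the tree, divide this number by the number of
automorphisms preserving the multiplicities. Then multiply by $n^{-1}$ times the
sum of $\prod_e\E|w_e|^{2n_e}$ over all locally injective homomorphisms of the
tree into the complete graph.

These sums can be evaluated because the row variances are one. At a vertex $i$,
with an edge $e\ni i$ forbidden, the total $s$-weight of
\begin{itemize}
\item single edges is $1-s_e$;
\item ordered pairs of distinct edges is $1-2s_e+2s_e^2-Q_i$;
\item nonbacktracking paths of length two is $1-s_e+s_e^2-Q_i$.
\end{itemize}
The star with four edges is evaluated by Newton's identities. For $k=4$ we get
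the following table, in which the fork is the tree with degrees $3,2,1,1,1$.
\[
\begin{array}{l|c|l}
\text{tree and multiplicities}&\text{walks}&\text{contribution}\\ \hline
\text{edge }(4)&2&\av c\\
\text{path }(3,1)&8&8\av{b(1-s)}\\
\text{path }(2,2)&12&6\av{A^2}-6\av{a^2}\\
\text{star }(2,1,1)&24&12\av{a(1-2s+2s^2)}-12\av{AQ}\\
\text{path }(2,1,1)&8&8\av{a(1-s+s^2)}-8\av{AQ}\\
\text{path }(1,2,1)&16&8\av{a(1-s)^2}\\
\text{star }(1,1,1,1)&48&2-\av{12s^2-16s^3+12s^4}+6\av{Q^2}\\
\text{fork }(1,1,1,1)&16&8-\av{32s^2-32s^3+16s^4}+8\av{Q^2}\\
\text{path }(1,1,1,1)&8&4-\av{12s^2-8s^3+4s^4}+4\av{Q^2}
\end{array}
\]
Put $\kappa_4:=\av{a-2s^2}$ and $\kappa_6:=\av{b-6as+7s^3}$. Adding the rows
gives
\[ m_8^\circ=14+28\kappa_4+8\kappa_6+\av\chi+\av{6A^2-20AQ+18Q^2}. \]
For $k=3$, the edge, the path $(2,1)$, the star, and the path $(1,1,1)$ give
\begin{align*}
m_6^\circ&=\av b+6\av{a(1-s)}+\bigl(2-\av{6s^2-4s^3}\bigr)+3\av{s(1-s)^2}\\
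&=5+6\kappa_4+\kappa_6.
\end{align*}

There are two corrections. First, two edges of the tree may have the same image.
With at most four edges, this happens only when the path $(1,1,1,1)$ wraps around
a triangle, so that its first and last edges coincide. A factor $s^2$ must then
be replaced by $a$. This adds $4\av{v\theta}$ to $m_8^\circ$.

Second, consider a walk of length at most $8$ whose lift is not closed. It
contributes zero if it crosses some edge exactly once. Otherwise its graph has at
most four edges and exactly one cycle, around which the walk has nonzero winding
number. An odd winding number would require at least three crossings of each edge
of the cycle, hence at least nine steps. So the walk winds exactly twice. At
length $6$, these walks contribute $\av{t\psi}$. At length $8$, the quadrilaterals
contribute $\Gamma$.

The remaining walks of length $8$ go twice around a triangle and make one step
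back and forth. There are eight for each oriented triangle and each edge meeting
it, including its own sides. The edges that leave the triangle $ijk$ have total
variance $3-2(s_{ij}+s_{jk}+s_{ki})$. An extra step along the side $ij$ replaces
$t_{ij}$ by $u_{ij}+2s_{ij}t_{ij}$. So these walks contribute
$8\av{t\psi}+8\av{u\psi}$.

We have shown that
\[ m_6=m_6^\circ+\av{t\psi},\qquad
m_8=m_8^\circ+4\av{v\theta}+8\av{t\psi}+8\av{u\psi}+\Gamma. \]
Finally, $m_2=1$ and $m_4=2+\kappa_4$ by \eqref{eq:four}, and the integral of $P$
equals $m_8-8m_6+20m_4-14$. Substitution gives both identities.
\end{proof}

\section{Proof of the lower bound and of the converse}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:eight}]
Expanding $|\psi|^2$, and using $t_{ji}=\overline{t_{ij}}$ and $|t|\le s$, we get
\begin{equation}\label{eq:gamma}
\Gamma=\av{|\psi|^2}-\frac1n\sum_i\sum_{j\ne k}|t_{ij}|^2|t_{ik}|^2
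\ge\av{|\psi|^2}-\av{Q^2}.
\end{equation}
We also have $v\theta\ge0$ and
$|\psi|^2+8\operatorname{Re}(u\psi)\ge-16|u|^2$. So \eqref{eq:eight} gives
\[ \int_\R P\,d\E\mu_{W_n}\ge\av{\chi-16|u|^2}+\av{6A^2-20AQ+17Q^2}. \]
In the second term,
\[ 6A^2-20AQ+17Q^2=6\bigl(A-\tfrac53Q\bigr)^2+\tfrac13Q^2. \]
In the first, the Cauchy--Schwarz inequality gives $a\ge s^2$, $a^2\le bs$, and
\[ |u|^2\le s\,\E[|w|^2(|w|^2-2s)^2]=s(b-4as+4s^3)\le bs. \]
Hence $\chi-16|u|^2\ge c-30bs$. The maximum of $30y^3-y^4/2$ is attained at
$y=45$ and is less than $10^6$. Therefore $c-30bs\ge c/2-10^6s^4$, and the
inequality follows.

For sharpness, take $n=2d$ and
\[ w_{j,d+k}:=d^{-1/2}e^{\pi\mathrm ijk/d}\,\xi_{jk}\qquad(1\le j,k\le d), \]
with all other entries above the diagonal equal to zero. The $\xi_{jk}$ are
independent, equal to $\pm\sqrt{5/3}$ with probability $3/10$ each, and equal to
$0$ otherwise. Then $R_i=1$, $Q_i=1/d$, and $A_i=\frac53Q_i$. The graph is
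bipartite, so $v\theta=0$. The Fourier matrix has orthogonal rows and columns, so
$\psi=0$. Now \eqref{eq:eight} and \eqref{eq:gamma} give
\[ \int_\R P\,d\E\mu_{W_n}=\frac1{3d^2}+O(d^{-3}), \]
while $\av{Q^2}=d^{-2}$ and $\av{s^4}=d^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Theorem~\ref{thm:chin} shows that \eqref{L} implies \eqref{S}. Conversely, assume
\eqref{S}. By Lemma~\ref{lem:trunc}, we may assume that the entries are uniformly
bounded and that all moments converge.

In case (1), Theorem~\ref{thm:eight} gives $\av{\E|w|^8}\to0$, which implies
\eqref{L}. This also covers cases (2) and (3) when $d_n\to\infty$. It remains to
rule out a subsequence on which $d_n$ equals a constant $d$.

For each edge $e$, let $\zeta_e:=d\,w_e^2-1$ and $\beta_k(e):=\E\zeta_e^k$, and
let $N(e)$ be the number of triangles containing $e$. These quantities are
bounded. Pass to a subsequence on which the averages over edges used below
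converge, and denote their limits by bars. Since the entries are real, we have
$t=s$ and $\Gamma\ge0$. On each edge,
\begin{gather*}
d^2a=1+\beta_2,\qquad d^3b=1+3\beta_2+\beta_3,\qquad
d^2\theta=d^2\psi=N,\\
d^2v=\beta_2,\qquad d^2u=\beta_2-1,\qquad
d^4\chi=\beta_4-4\beta_3-6\beta_2^2+10\beta_2-5.
\end{gather*}
Since $m_4\to2$ and $m_6\to5$, the identities \eqref{eq:four} and \eqref{eq:six}
give
\[ \overline{\beta_2}=1,\qquad\overline{\beta_3}=1-\overline N. \]
From $\E(\zeta^2-\zeta-\beta_2)^2\ge0$ we get
$\beta_4\ge\beta_2^2+2\beta_3-\beta_2$. Hence
\[ d^4\,\overline\chi\ge2+2\overline N-5\overline{\beta_2^2}. \]
Moreover, $Q_i=1/d$ and $\av A\to2/d$, so Jensen's inequality gives
\[ \av{6A^2-20AQ+18Q^2}\ge2/d^2-o(1). \]
Multiply \eqref{eq:eight} by $d^3$ and take the limit. The result is
\begin{equation}\label{eq:contra}
0\ge2d+2-5\overline{\beta_2^2}-6\overline N+12\,\overline{\beta_2N}.
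\end{equation}

In case (3), $\beta_2$ is the same on all edges and tends to $1$. The right side
of \eqref{eq:contra} is then $2d-3+6\overline N>0$, a contradiction.

In case (2), the inequality $a^2\le bs$ reads $\beta_2^2\le\beta_2+\beta_3$. Thus
$1\le\overline{\beta_2^2}\le2-\overline N$, and in particular $\overline N\le1$.
The right side of \eqref{eq:contra} is at least $2d-8-\overline N\ge2d-9>0$,
again a contradiction.
\end{proof}

\appendix
\section{Reductions}\label{app}

The first lemma is the spanning tree estimate of \cite[Section 5]{Chi23}, with a
fixed bound on the entries.

\begin{lemma}[bounded moments]\label{lem:bdd}
If $|w_{ij}|\le C$ and $R_i\le C$ for all $n,i,j$, then $\sup_n|m_k|<\infty$ for
every $k$.
\end{lemma}

\begin{proof}
We may assume $C\ge1$. Closed walks of length $k$ have finitely many shapes, and
only the shapes that cross each of their edges at least twice contribute. Choose
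a spanning tree for each such shape. The expected weight of a walk is at most
$C^k$ times the product of the variances along the tree, in absolute value.
Summing this product over the vertex labels, one leaf at a time, gives at most
$C^kn$.
\end{proof}

\begin{lemma}[truncation that preserves variances]\label{lem:trunc}
Suppose that \eqref{S} holds, that $\av R\to1$, and that the row variances are
uniformly bounded. Then there is an ensemble $(W_n')$ with the same variances and
with uniformly bounded entries such that
\begin{enumerate}
\item it satisfies \eqref{S}, and all its moments converge to those of $\musc$;
\item if it satisfies \eqref{L}, then so does $(W_n)$;
\item the law of $w_{ij}'$ depends only on that of $w_{ij}$, and $w_{ij}'$ is real
if $w_{ij}$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(x^2-4)_+=x^2-\min\{x^2,4\}$, the hypotheses give
$n^{-1}\E\tr(W_n^2-4)_+\to0$. If row $i$ has an entry of modulus greater than
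$3$, then $(W_n^2)_{ii}>9$. With Jensen's inequality, this gives
\[ \sum_{i,j}|w_{ij}|^2\I\{|w_{ij}|>3\}
\le2\sum_i\bigl((W_n^2)_{ii}-4\bigr)_+\le2\tr(W_n^2-4)_+. \]
So the array $q:=\E[|w|^2;|w|>3]$ satisfies $\av q\to0$.

Let $\tilde w:=w\I\{|w|\le3\}-\E[w;|w|\le3]$, and let $\tilde s$ be its variance.
Then $0\le s-\tilde s\le2q$. Define
\[ w_{ij}':=\tilde w_{ij}\pm\sqrt{s_{ij}-\tilde s_{ij}}\qquad(i<j), \]
using new independent uniform signs. These entries are uniformly bounded, have
variances $s_{ij}$, and satisfy (3). Also $\av{\E|w-w'|^2}\le3\av q\to0$.

The Hoffman--Wielandt inequality now gives \eqref{S} for $(W_n')$, and
Lemma~\ref{lem:bdd} upgrades this to convergence of moments. Finally, (2) follows
from
\[ |w|^2\I\{|w|>2\eps\}\le4|w'|^2\I\{|w'|>\eps\}+4|w-w'|^2.\qedhere \]
\end{proof}

\end{document}
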